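# Scaling Laws for the Optimal Version Age of Energy Harvesting Gossip on Rings and Bounded-Degree Vertex-Transitive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a gossiping network in which the sensor and all $n$ nodes harvest energy, as independent Poisson processes, into batteries of size $B$. A node's transmission costs one unit of energy, takes no time, and reaches all its neighbors. Let $w$ be the number of nodes divided by the diameter. For every connected vertex-transitive network of bounded degree and every $B\ge3$, we prove that one plus the minimum average Version Age of Information (AoI) is of order $1+\ln n/(Bw^2)$. The lower bound holds even for centralized policies that know all future energy arrivals. If each node must choose its transmission times without information about the other nodes, $w^2$ is replaced by $w$. For the uni-directional ring, we find the exact asymptotics for every $B\ge1$. A single unit of storage lowers the Version AoI of the ring from order $\sqrt n$ to order $\ln n$, and that of the square torus from order $n^{1/3}$ to a constant.

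## I. Introduction

A monitoring system is useful only while its receivers hold recent information. AoI measures how old that information is [2], and Version AoI counts how many changes of the source it has missed [3]. The latter is the usual metric for gossiping networks, where nodes pass cached updates to their neighbors.

Delfani and Pappas [1] combined energy harvesting (EH), caching, and gossiping in one model, aiming to optimize the whole route from the sensor to the destination nodes. Their EH sensor feeds a uni-directional ring through a cache-enabled aggregator. They showed that a threshold policy that ignores the ages of the nodes is optimal, and they examined the battery size numerically for three nodes. Only the sensor pays for energy in that model. In a self-sustaining network, the gossiping nodes must pay too. How fresh can such a network be kept, and how much storage does each node need?

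A node with Poisson energy arrivals and no battery must transmit when energy arrives, which is the familiar Poisson gossip. A node with a battery can wait for a fresh update and forward it at once, so an update can cross many hops in a single wave. However, a large network always contains nodes that have harvested nothing for a long time, and they can stop the wave. In this work, we determine how these two effects balance.

### A. Related Works

The first group of related works concerns scaling laws without energy storage. Under Poisson gossip, Version AoI has order $\ln n$ on the complete graph [3] and $\sqrt n$ on rings [4]. Maranzatto and Michelen [5] determined its order on all bounded-degree graphs; for example, it is $n^{1/3}$ on the square torus. The $\sqrt n$ law of the ring persists under non-Poisson updates [6]. Age-aware gossip [7], optimal control of the transmitter [8], and version-aware multi-hop forwarding [9] have been studied under rate constraints or transmission costs, rather than with a finite battery at every node.

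The second group concerns EH links. Age-optimal policies are known for one link with a finite battery [10], [11] and for two hops with infinite batteries [12]. Routing around depleted nodes is well established for throughput [13]. The closest precedent for our ring result is the signal-recovery model of van den Berg and Tóth [14]. There, nodes on a line need an exponential time to recover after each signal, and a logarithmic time scale emerges. That model has fixed dynamics and no control. We are not aware of an earlier characterization of the optimal Version AoI in terms of both network size and battery size.

Our proofs use the structure theorem of DeVos and Mohar [15] and the inequality of Babai and Szegedy [16]. They also use the known principle that isoperimetry implies percolation [17], [18].

### B. Contributions

For Poisson harvesting and instantaneous local broadcasts, we prove the following.

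- We determine one plus the optimal Version AoI, up to constant factors, on every connected vertex-transitive network of bounded degree with $B\ge3$. The converse covers policies that foresee all energy arrivals.
- For the same networks, we determine the optimum over uncoordinated policies. Coordination can gain a factor of order $\sqrt{\ln n}$, and no more.
- For the uni-directional ring of [1], we obtain the asymptotic optimum, including its constant, uniformly over $B\ge1$. Asymptotically, no strongly connected topology is worse.

## II. System Model and Problem Formulation

Time is continuous. The source creates new versions as a Poisson process of rate $p>0$. The destination network is a strongly connected graph $G$ on a set $V$ of $n\ge2$ nodes, where an undirected edge can be used in both directions. Each node caches the newest version it has received. Its Version AoI $\Delta_v(t)$ is the number of versions by which it lags the source, with $\Delta_v(0)=0$ and no upper cap.

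The sensor and each node harvest energy units as Poisson processes of rate $\beta>0$. Each has an initially empty battery of size $B\ge1$, and overflow is lost. Three operations are available.

- The sensor can spend one unit to send the current version to the aggregator, which caches it and delivers it to one node of its choice.
- Requests from uniformly chosen nodes arrive as a Poisson process of total rate $q\ge0$. The aggregator can answer a request from its cache at no cost.
- A node can spend one unit to send its cached version to all its out-neighbors.

All these Poisson processes are independent. As in [3]–[5], transmissions take no time. Several can follow one another at the same instant, in an order chosen by the policy. The model therefore describes networks limited by energy rather than by propagation delay.

### A. Policies and Objective

A *policy* chooses all transmissions subject to the batteries. It may be centralized and randomized, and it may know all energy arrivals and requests in advance. It cannot anticipate the source. Its cost and the optimal cost are

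$$
\Delta^\pi=\limsup_{t\to\infty}\frac1{nt}\sum_{v\in V}\int_0^t E[\Delta_v(t')]\,dt',\qquad \Delta^*=\inf_\pi\Delta^\pi .
$$

Let $\omega$ consist of the source process, the requests, the sensor's energy arrivals, and all random seeds. A policy is *uncoordinated* if the transmission times of each node up to time $t$ are determined by $\omega$ and by that node's own energy arrivals up to $t$. Such nodes may share a clock and a schedule. Whether a node transmits cannot depend on the batteries or transmissions of other nodes. We write $\Delta^*_{\rm unc}$ for the optimal cost in this class.

### B. Network Geometry

An undirected graph is *vertex-transitive* if any node can be mapped to any other by an automorphism. Cycles, tori, and all Cayley graphs are examples. If such a graph has diameter $D$, its *width* is

$$
w=n/D\ge1 .
$$

A geodesic of length $D$ contains the centers of more than $D/(2r+1)$ disjoint balls of radius $r$. All these balls have the same size, so

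$$
|\mathrm{Ball}(v,r)|\le(2r+1)w. \tag{1}
$$

Throughout, $p$, $\beta$, and $q$ are fixed.

## III. Analytical Results

We begin with two converse tools that apply to any graph. For $x>0$, let

$$
\Phi(x)=\max_{a\in\{0,1,2,\dots\}}\Big\{a-\binom{a+1}{2}x\Big\}.
$$

This function is continuous and non-increasing, and it vanishes exactly when $x\ge1$. For an integer $m\ge1$, $\Phi(1/m)=(m-1)/2$ is the average Version AoI of a single link that carries every $m$-th version. Taking $a=\lfloor1/x\rfloor$ for the lower bound gives

$$
\frac1{2x}-\frac12\le\Phi(x)\le\frac1{2x}. \tag{2}
$$

**Definition.** *Divide time into windows $(iW,(i+1)W]$. Consider the probability that a node receives, during a window, more than $y$ distinct versions created in that window. A policy is $(W,y,\delta)$-limited if, for every $K$, the average of this probability over the nodes and the first $K$ windows is at most $\delta$.*

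**Proposition 1.** *Let $pW\ge1$, $\delta<1/2$, and $\eta=1-\sqrt{2\delta}$. Every $(W,y,\delta)$-limited policy satisfies*

$$
\Delta^\pi\ge\eta\,\Phi\Big(\frac{y+1}{\eta pW}\Big).
$$

*In particular, if $\delta\le1/8$, then $\Delta^\pi\ge \frac{pW}{8(y+1)}-\frac14$.*

**Proposition 2.** *Let $H,L,R,k\ge1$ and $j\ge0$ be integers, and let $\tau>0$. Suppose that for every node $v$, at least $HL$ of the spheres $\{u:\mathrm{dist}(u,v)=r\}$, $1\le r\le R$, have at most $k$ nodes. Suppose also that for every $u$, at most $\nu n$ nodes $v$ have $\mathrm{dist}(u,v)\le R$. Then every policy is $(W,y,\delta)$-limited with*

$$
W=H\tau,\qquad y=H(kB+j),\qquad \delta=He^{-L\,P[\mathrm{Poisson}(k\beta\tau)\le j]}+\nu\big(B+(\beta+q)W\big).
$$

*Proof:* See Appendix A for both propositions. ∎

Our main result is the following.

**Theorem 1.** *Let $G$ be connected and vertex-transitive with degree at most $d$, and let $B\ge3$. Then*

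$$
c\Big(1+\frac{\ln n}{Bw^2}\Big)\le 1+\Delta^*\le C\Big(1+\frac{\ln n}{Bw^2}\Big),
$$

*where $c,C>0$ depend only on $d,p,\beta,q$. A causal policy that observes neither the source nor the ages achieves the upper bound at every node. The lower bound holds for all $B\ge1$, and so does the upper bound when $w\ge\ln^2 n$.*

*Proof:* See Appendix E, which uses the lemmas of Appendices B–D. ∎

The two factors of $w$ have different origins. A cross-section of a long network has about $w$ nodes, so some cross-section harvests nothing for a time of order $\ln n/w$. During that time it can forward at most about $wB$ updates. Our policy sends successive updates along disjoint paths that avoid depleted nodes, and spreads each update from its path by local flooding.

**Theorem 2.** *Under the assumptions of Theorem 1, with constants depending on the same parameters,*

$$
c\Big(1+\frac{\ln n}{Bw}\Big)\le 1+\Delta^*_{\rm unc}\le C\Big(1+\frac{\ln n}{Bw}\Big).
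$$

*The lower bound holds for all $B\ge1$, and so does the upper bound when $w\ge\ln^2n$.*

*Proof:* See Appendix F. ∎

**Definition.** *The effective harvesting rate at $\theta>0$ is $\rho(\theta)=\beta(1-e^{-\theta})/\theta$.*

This is the effective capacity of the Poisson energy process, in the sense of [19].

**Theorem 3.** *On the uni-directional ring, as $n\to\infty$ and uniformly over $B\ge1$,*

$$
1+\Delta^*=(1+o(1))\Big[1+\Phi\Big(\frac{\rho(\theta)}p\Big)\Big],\qquad\theta=\frac{\ln n}{B}. \tag{3}
$$

*The right-hand side is also an upper bound on $1+\Delta^*_{\rm unc}$ for every strongly connected graph with $n$ nodes.*

*Proof:* See Appendix G. ∎

## IV. Numerical Results

The values in this section are evaluated from the theorems, without simulation.

### A. The Impact of the Battery Size

On the ring, if $B=o(\ln n)$, then (3) becomes

$$
\Delta^*\sim\frac{p\ln n}{2\beta B}.
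$$

The optimal age stays bounded exactly when $B=\Omega(\ln n)$. It tends to zero exactly when $\liminf\rho(\theta)\ge p$. For $p/\beta=2.5$, a ratio used in [1], the limits are as follows.

| $B/\ln n$ | 0.25 | 0.5 | 1 | 2 | 4 | $\infty$ |
|---|---|---|---|---|---|---|
| $\lim\Delta^*$ | 4.60 | 2.41 | 1.48 | 1.11 | 0.94 | 0.80 |

### B. The Impact of Topology and Coordination

The next table gives the order of one plus the average Version AoI. Its last two columns assume a fixed $B\ge3$.

| Topology | Poisson gossip [5] | Uncoordinated | Optimal |
|---|---|---|---|
| Cycle | $\sqrt n$ | $\ln n$ | $\ln n$ |
| Torus with short side $\sqrt{\ln n}$ | $\sqrt n/(\ln n)^{1/4}$ | $\sqrt{\ln n}$ | $1$ |
| Square torus | $n^{1/3}$ | $1$ | $1$ |

For fixed $B\ge3$ and bounded degree, uncoordinated nodes can keep the age bounded exactly when $w=\Omega(\ln n)$. This is also the width that an elongated torus needs in order to percolate [17]. Coordinated nodes need only $w=\Omega(\sqrt{\ln n})$. The ratio of the expressions in Theorems 2 and 1 is at most $1+\sqrt{\ln n/B}$, and the second row attains this order.

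## V. Conclusion

For Poisson harvesting and instantaneous transmissions, we found the order of the optimal Version AoI on all connected vertex-transitive networks of bounded degree with $B\ge3$. We also found its exact asymptotics on the uni-directional ring for all $B\ge1$. As in [1], the controller does not need the ages of the nodes. Information about their energy, however, can be worth an unbounded factor. We did not charge energy for exchanging that information. The order for $B\in\{1,2\}$ remains open when $w$ is unbounded but smaller than $\ln^2n$.

## Appendix A: Proofs of Propositions 1 and 2

*Proof of Proposition 1:* Fix a node $v$ and a window $I$. Let $M$ be the number of versions created in $I$, and let $\Sigma$ be the sum of $\Delta_v(t-)$ over their creation times. Since the policy cannot anticipate the source,

$$
E[\Sigma]=p\,E\int_I\Delta_v(t)\,dt. \tag{4}
$$

For integers $m,a\ge0$, the inequality $(m-a)(m-a-1)\ge0$ gives

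$$
\binom m2\ge am-\binom{a+1}2,\quad\text{with equality for }m\in\{a,a+1\}. \tag{5}
$$

Number the new versions $1,\dots,M$, and suppose that $v$ receives at most $y$ of them during $I$. Just before version $l+1$ is created, $\Delta_v\ge l-l'$, where $l'$ is the largest received number not exceeding $l$, or $0$ if there is none. The received numbers cut $\{0,\dots,M-1\}$ into at most $y+1$ runs, and a run of length $m$ contributes at least $\binom m2$ to $\Sigma$. By (5),

$$
\Sigma\ge aM-\binom{a+1}2(y+1).
$$

On the event $\mathcal E$ that more than $y$ new versions are received, we use $\Sigma\ge0$. Since $E[M^2]\le2(pW)^2$, the Cauchy–Schwarz inequality gives $E[M\mathbf 1_{\mathcal E}]\le pW\sqrt{2P[\mathcal E]}$. Averaging over nodes and windows, and using concavity of the square root, we obtain

$$
\Delta^\pi\ge a\eta-\binom{a+1}2\frac{y+1}{pW}.
$$

Now maximize over $a$. The last assertion follows from (2) with $\delta=1/8$. ∎

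*Proof of Proposition 2:* We construct a bottleneck that moves toward $v$ as time passes. Fix a window and split it into $H$ intervals of length $\tau$. List $HL$ spheres of size at most $k$ around $v$ from the outside inward, and split the list into $H$ consecutive groups of $L$.

Call a sphere in group $i$ a *gate* if its nodes harvest at most $j$ units in total during interval $i$. The spheres are disjoint, so the first term of $\delta$ bounds the probability that some group has no gate. The expected number of deliveries by the aggregator in the window is at most $B+(\beta+q)W$. Hence the second term bounds the probability, averaged over $v$, that some delivery is made to a node $u$ with $\mathrm{dist}(u,v)\le R$.

Suppose neither event occurs, and choose one gate per group, with radii $r_1>\dots>r_H\ge1$. A new version that reaches $v$ during the window follows a chain of transmissions that starts at distance greater than $R$. Each hop lowers the distance to $v$ by at most one.

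Let $i$ be the first index such that the chain reaches a distance below $r_i$ by the end of interval $i$. Such an index exists, since the chain reaches $v$. If $i>1$, the chain had not gone below $r_{i-1}>r_i$ when interval $i$ began. If $i=1$, it had not yet started. In either case, its first hop below $r_i$ occurs during interval $i$ and is sent by a node of the $i$-th gate.

That gate can make at most $kB+j$ transmissions during interval $i$, and each carries one version. Thus at most $H(kB+j)$ new versions reach $v$. ∎

## Appendix B: Depletion of a Battery

The following is a finite-horizon form of the classical Lundberg bound.

**Lemma 1.** *A battery of size $b$ harvests at Poisson rate $\gamma$. In each frame of length $F$, at most one unit is drawn at the start and at most $U-1$ units are drawn later. Let $\vartheta>0$ satisfy $\vartheta U\le\gamma F(1-e^{-\vartheta})$, and put $J=\lceil(2b+1)/\tanh(\vartheta/4)\rceil$. Frames can be labeled ready or unready, using only this battery's earlier energy arrivals, so that:*

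1. *every draw in a ready frame succeeds;*
2. *given the arrivals before frame $i$, frame $i+J$ is unready with probability at most $2e^{-\vartheta(b-2U+2)}$.*

*Proof:* We may assume $b\ge2U-1$, since otherwise every frame can be labeled unready. Let $A_i$ count the arrivals in frame $i$, and define

$$
Q_0=b-U+1,\qquad Q_{i+1}=\min\{b-U+1,\ (Q_i+U-A_i)^+\}.
$$

If the battery is $z$ units short of full at the start of frame $i$, it is at most $(z+1-A_i)^++U-1$ units short at the end. By induction, it is at most $Q_i+U-1$ units short at the start of frame $i$. Call the frame ready if $Q_i\le b-2U+1$. The battery then starts the frame with at least $U$ units.

Put $S_l=\sum_{r=1}^{l}(U-A_{i+J-r})$. Unrolling the recursion gives

$$
Q_{i+J}\le\max\Big\{\max_{0\le l<J}S_l,\ Q_i+S_J\Big\}.
$$

An unready frame $i+J$ therefore requires $\max_lS_l\ge b-2U+2$ or $S_J\ge-U$. The assumption on $\vartheta$ makes $e^{\vartheta S_l}$ a supermartingale, so the first event has probability at most $e^{-\vartheta(b-2U+2)}$. It also gives

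$$
\ln E\,e^{\vartheta(U-A_i)/2}\le\frac{\vartheta U}2-\frac{\vartheta U}{1+e^{-\vartheta/2}}=-\frac{\vartheta U}2\tanh\frac\vartheta4 .
$$

By Markov's inequality and the choice of $J$, the second event has probability at most $e^{-\vartheta Ub}\le e^{-\vartheta b}$. ∎

## Appendix C: Spread of a Single Wave

The principle behind the next lemma is not new; see [18] and the earlier work credited there. We include a proof because we need a version in which a prescribed set of nodes is always open. The proof counts cuts by random contraction, an idea due to Karger [20].

Let $G$ be connected and undirected, and let $X$ be a connected set of nodes, possibly empty. If $X\ne\emptyset$, call a set *small* when it avoids $X$. If $X=\emptyset$, call it small when it has fewer than $n/2$ nodes, or has exactly $n/2$ nodes and avoids a fixed node. In both cases, subsets of small sets are small, and complements of small sets are not.

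Let $\psi_i$ be the least number of edges leaving a small connected set with at least $2^i$ nodes. Put $\psi_i=\infty$ if there is no such set.

**Lemma 2.** *Suppose that $G$ has degree at most $d$ and $\sum_{i\ge0}\psi_i^{-1/2}\le\kappa$. There is $\epsilon_0=\epsilon_0(d,\kappa)>0$ with the following property. If the nodes of $X$ are open and the others are independently open with probability at least $1-\epsilon_0$, then any two nodes are joined by an open path with probability at least $3/4$.*

*Proof:* Call a nonempty set a *pocket* if it is small and connected and has connected complement. We first count the pockets that contain a given node $v$ and have $m$ boundary edges.

Start with the partition into $X$ and singletons. In each round, every small part independently picks a uniformly random boundary edge, and parts are merged along the picked edges. Parts remain connected. A small part produced by a round is a union of at least two small parts. After $i$ rounds, a small part therefore has at least $2^i$ nodes and at least $\psi_i$ boundary edges.

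Fix a pocket $S$ with $m$ boundary edges. Initially it is a union of parts. Suppose that after $i$ rounds it is a union of at least two parts. Let a small part $A$ have $d_A$ boundary edges, of which $m_A$ are boundary edges of $S$. This part is a proper subset of $S$ or of $V\setminus S$. Both sets are connected, so $m_A\le d_A-1$. For $d_A\ge2$, concavity of the logarithm gives

$$
\ln\Big(1-\frac{m_A}{d_A}\Big)\ge-m_A\frac{\ln d_A}{d_A-1}\ge-\frac{m_A}{\sqrt{d_A}},
$$

while $m_A=0$ for $d_A=1$. Since $\sum_Am_A\le2m$, the next round picks no boundary edge of $S$ with probability at least $\exp(-2m\psi_i^{-1/2})$. Hence $S$ appears as a single part at some stage with probability at least $e^{-2\kappa m}$.

It can appear at stage $i$ only if $\psi_i\le m$, which holds for at most $\kappa\sqrt m$ indices $i$. At each stage, only one part contains $v$. The number of pockets being counted is thus at most $\kappa\sqrt m\,e^{2\kappa m}$.

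Call an edge closed if it has a closed endpoint. Suppose that distinct nodes $u$ and $v$ are not joined by an open path. Delete the component of $u$ in the graph of open edges, and let $S'$ be the component of $v$ in what remains of $G$. Both $S'$ and its complement are connected, and all edges between them are closed. The set $X$ lies on one side, so one of the two sides is a pocket containing $u$ or $v$.

Any $m$ edges contain a matching of size at least $m/(2d)$. For $\epsilon_0\le1/4$, the failure probability is therefore at most

$$
2\sum_{m\ge1}\kappa\sqrt m\,e^{2\kappa m}(2\epsilon_0)^{m/(2d)},
$$

which is at most $1/4$ for small enough $\epsilon_0$. The case $u=v$ is immediate. ∎

## Appendix D: Geometry of Vertex-Transitive Networks

Call $G$ *$(s,h)$-ring-like* if its nodes are partitioned into cyclically ordered blocks of size $s$, with adjacent nodes at most $h$ blocks apart. Every automorphism must preserve the partition and the cyclic order, up to orientation.

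We use two known results. Let $G$ be connected and vertex-transitive. Let $A$ be a nonempty connected set with $|A|\le n/2$, and let $k$ be the number of nodes outside $A$ that have a neighbor in $A$.

- **Babai–Szegedy [16].** We have $|A|\le(D+1)k$.
- **DeVos–Mohar [15, Theorem 1.9].** If $D\ge31(k+1)^2$ and $|A|>2k^3+k^2$, then $G$ is $(s,h)$-ring-like with $sh\le k/2$. Moreover, $A$ lies in an interval of blocks that has at most $k^3/2+k^2$ nodes outside $A$.

Together they imply

$$
k\ge\min\{|A|^{1/3}/5,\ w/2\}. \tag{6}
$$

Indeed, if either hypothesis of the second result fails, then $|A|\le124k^3$. Otherwise, there are $N=n/s\ge2$ blocks, so $D\ge\lfloor N/2\rfloor/h\ge N/(3h)$ and $w\le3sh\le2k$.

**Lemma 3.** *There are absolute constants $n_0,c_1,C_1>0$ with the following property. Let $G$ be connected and vertex-transitive, with $n\ge n_0$ and $w<\ln^2n$. There is a family of paths, called traverses, and a family of at most $n$ sets, called segments, each with at most $C_1w^6$ nodes, such that:*

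1. *if a set $Z$ has at most $w/6$ nodes in each segment, then there are $\lceil w/6\rceil$ node-disjoint traverses that avoid $Z$;*
2. *every connected set $S$ that avoids some traverse has at least $c_1|S|^{1/6}$ boundary edges.*

*Proof:* **Step 1: Blocks and local connections.** Put $R=\lceil5^5w^4\rceil$. By (1), there is a ball $A$ of radius $r\in[R,2R)$ whose next sphere has $k\le5w$ nodes. For large $n$, we have $|A|\le n/2$, $D>2R$, and $D\ge31(k+1)^2$. Also $|A|>R\ge5k^4$. Hence $G$ is $(s,h)$-ring-like with $sh\le5w/2$.

The interval containing $A$ has at least $|A|/s\ge10k^3$ blocks and at most $3k^3/2$ nodes outside $A$. It therefore contains three consecutive blocks that lie entirely in $A$. By transitivity, any two nodes in equal or consecutive blocks are at distance at most $4R$.

Set $\lambda=5Rh$ and $\ell=\lceil5\lambda w\rceil$. A *segment* is a union of $\ell$ cyclically consecutive blocks. It has $s\ell=O(w^6)$ nodes. For large $n$, the number of blocks $N=n/s$ exceeds $\ell$.

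Unroll $G$ into a periodic graph $\widetilde G$ whose block with index $i\in\mathbb Z$ is a copy of block $i\bmod N$. Two nodes are adjacent when their originals are adjacent and their indices differ by at most $h$. A path of length at most $4R$ changes the index by at most $4Rh<N-1$. The short paths found above therefore lift to paths between equal or consecutive blocks. Chaining them gives the following property.

> (P) Any two nodes of $\widetilde G$ with indices in $[i,i+h]$ are joined by a walk with indices in $[i-\lambda,i+\lambda]$.

A *crossing* is a two-way infinite walk in $\widetilde G$ whose index goes from $-\infty$ to $+\infty$. For $i<i'$, it contains a subwalk from indices $[i,i+h)$ to indices $[i',i'+h)$ that stays within $[i,i'+h)$. To find it, start just after the last visit below $i$ and stop on first reaching an index at least $i'$.

A *traverse* is a path with indices in $[1,N]$ from the first $h$ blocks to the last $h$ blocks. We identify it with its image in $G$. Every crossing contains a traverse.

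**Step 2: Fewer than $w/3$ nodes cannot block all crossings.** By (P), some closed walk in $G$ winds once around the cycle of blocks. Fix a breadth-first search tree. Each edge, together with the tree paths to the root, forms a closed walk of length at most $2D+1$. The winding number of any closed walk is the sum of the winding numbers associated with its edges. Hence some closed walk $\Gamma$ of length at most $2D+1$ has nonzero winding number, and so do its images under automorphisms.

If $|Z|<w/3$, a uniformly random image of $\Gamma$ meets $Z$ with probability at most $(2D+1)|Z|/n<1$. Take an image that avoids $Z$, repeat it, and lift it. This gives a crossing that avoids all copies of $Z$.

**Step 3: Proof of part 1.** First let $Z$ have fewer than $w/3$ nodes in each segment. Call an index $i$ *clear* if no copy of a node of $Z$ has its index in $[i-\lambda,i+\lambda]$. Among any $\ell-2\lambda$ consecutive indices, fewer than $(2\lambda+1)w/3<\ell-2\lambda$ fail to be clear. Successive clear indices $i<i'$ thus satisfy $i'-i\le\ell-2\lambda$, so the blocks $[i,i'+h)$ lie in one segment.

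Apply Step 2 to the nodes of $Z$ in that segment. It yields a walk from $[i,i+h)$ to $[i',i'+h)$ that avoids $Z$. By (P), these walks can be joined at the clear indices without meeting $Z$. The result is a crossing, so some traverse avoids $Z$.

Now let $Z$ be as in part 1, and suppose that the conclusion fails. By Menger's theorem, there is a set $Z'$ with $|Z'|\le\lceil w/6\rceil-1<w/6$ such that $Z\cup Z'$ meets every traverse. But $Z\cup Z'$ has fewer than $w/3$ nodes in each segment, which contradicts what we just proved.

**Step 4: Proof of part 2.** Let $S$ avoid a traverse $X$. If $|S|\le w^6$, then $|S|\le n/2$ for large $n$, and (6) gives the claim.

Suppose that $|S|>w^6$. Every $u\in S$ is within $h$ blocks of a node of $X$. By (P), a walk joins $u$ to $X$ within $2\lambda$ blocks of $u$, and this walk uses a boundary edge of $S$. A given edge serves at most $(4\lambda+1)s=O(w^5)$ nodes $u$. The number of boundary edges is thus at least a constant times $|S|/w^5\ge|S|^{1/6}$. ∎

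## Appendix E: Proof of Theorem 1

**Lower bound.** We may assume that $\ln n/(Bw^2)$ exceeds a large constant, since the claim is trivial otherwise. Then $n$ is large and $B,w\le\ln n$. Apply Proposition 2 with

$$
H=\lceil\ln n\rceil,\quad L=\lceil\sqrt n\rceil,\quad R=2HL,\quad k=\lfloor6w\rfloor,\quad j=0,\quad \tau=\frac{\ln n}{24\beta w}.
$$

By (1), at least half of the first $R$ spheres have at most $k$ nodes, and we may take $\nu=3Rw/n$. Since $e^{-k\beta\tau}\ge n^{-1/4}$, we have $\delta\le1/8$ and $pW\ge1$ for large $n$. Also $y+1\le7wBH$. Proposition 1 gives

$$
\Delta^*\ge\frac{p\ln n}{1344\,\beta Bw^2}-\frac14 .
$$

**Upper bound.** Waves occur every $T$ time units. At each wave, the sensor sends the current version to a fixed node, provided it has harvested since the previous wave. Some nodes are declared *open*, and each open node transmits once. The transmissions are ordered so that the update spreads along all open paths.

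The policy does not depend on the source. Hence $E[\Delta_v(t)]$ is at most $p$ times the expected time since the last wave whose update reached $v$ immediately, or since time zero if there was none.

*Case 1: $w\ge\ln^2n$ or $n<n_0$.* Take $X=\emptyset$ in Lemma 2. At most $\log_2n$ of the numbers $\psi_i$ are finite. By (6), $\sum_i\psi_i^{-1/2}$ is bounded by an absolute constant.

Declare a node open if it has harvested since the previous wave. This needs only $B=1$. For a large constant $T$, each wave reaches $v$ with probability at least $\frac23\cdot\frac34=\frac12$, independently of the other waves. The age at $v$ is at most $2pT$.

*Case 2: $w<\ln^2n$ and $n\ge n_0$.* For a large constant $T_0$, put

$$
b=\min\{B-2,\lceil\ln n\rceil\},\qquad m=\lceil w/6\rceil,\qquad T=T_0\Big(1+\frac{\ln n}{bw^2}\Big).
$$

Group the waves into frames of $m$ waves, so that the frame length is $F=mT$.

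Each node keeps three energy accounts: a *local cell* of size $1$, a *reserve* of size $b$, and a *holding cell* of size $1$. Each arrival is credited to the local cell or to the reserve by a fair coin. At the start of a frame, the holding cell is cleared, and one unit is moved into it from the reserve if possible. The sizes sum to at most $B$, so the real battery always contains at least the total in the accounts.

Apply Lemma 1 to each reserve with $U=1$, $\gamma=\beta/2$, and $\vartheta=\beta F/4\ge1$. Then $J=O(\ln n)$. Given the history up to $J$ frames earlier, the reserves are unready independently, each with probability at most

$$
\varepsilon=2e^{-\vartheta b}\le2\exp\Big(-\frac{\beta T_0}{24}\Big(w+\frac{\ln n}w\Big)\Big).
$$

For large $T_0$, we have $C_1w^6\varepsilon\le n^{-12/w}$. Call a frame *good* if each segment contains at most $w/6$ nodes with unready reserves. Given the same history, a frame is bad with probability at most

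$$
n\,(C_1w^6\varepsilon)^{\lfloor w/6\rfloor+1}\le1/n. \tag{7}
$$

At the start of a good frame, use Lemma 3 to choose disjoint traverses $X_1,\dots,X_m$ of nodes with ready reserves. In the $i$-th wave of the frame, the nodes of $X_i$ are open, paid for by their holding cells. In every wave of every frame, each node with a charged local cell is also open, and that cell is cleared.

The local cells are charged with probability $1-e^{-\beta T/2}$, independently over nodes and waves and independently of the reserves. By part 2 of Lemma 3, we can apply Lemma 2 with $X=X_i$ and an absolute constant $\kappa$. Thus, given the reserve processes, the waves of good frames reach $v$ independently, each with probability at least $1/2$ when $T_0$ is large.

It remains to account for bad frames. Let $f_r$ be the probability that the last $r$ waves all miss $v$. At sufficiently late times, (7) gives

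$$
f_r\le2^{-r}+r/n\qquad\text{for } r\le\sqrt n .
$$

Put $r_0=m(J+2)=O(\ln^3n)$. Any $r_0$ consecutive waves include the first waves of two frames that are $J$ apart. Whatever the earlier history, the second of these reaches $v$ with probability at least $\frac12(1-\frac1n)\ge\frac14$. Hence $f_r\le(3/4)^{\lfloor r/r_0\rfloor}$ for all $r$.

The two bounds give $\sum_rf_r=O(1)$, so the average age at $v$ is $O(pT)$. Finally, either $b\ge B/3$ or $b\ge\ln n$, so $T=O(1+\ln n/(Bw^2))$. ∎

## Appendix F: Proof of Theorem 2

**Upper bound.** The policy in Case 1 of Appendix E is already uncoordinated. In Case 2, take $T=T_0(1+\ln n/(bw))$, and fix $m$ disjoint traverses in advance by applying Lemma 3 with $Z=\emptyset$. A node transmits in the $i$-th wave of a frame if its local cell is charged, or if it lies on $X_i$ and its holding cell is charged. This policy is uncoordinated.

Now $\vartheta b\ge\beta T_0\ln n/24$, so $\varepsilon\le n^{-2}$ for large $T_0$. Call a frame good if all reserves are ready. The conditional probability of a bad frame is again at most $1/n$, and the rest of Appendix E applies unchanged.

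**Lower bound.** Fix an uncoordinated policy and condition on $\omega$. The transmission times of different nodes are then independent. For one node, let $e^{-g_i}$ be the probability that it is silent in the window $(iW,(i+1)W]$. We claim that

$$
\sum_{i<K}g_i\le5B\beta KW. \tag{8}
$$

A node that has never harvested is silent, so $g_i\le\beta(i+1)W$. The possibly empty interval

$$
\mathcal T_i=\Big[(i+1)W-\frac{g_i-1}\beta,\ iW\Big]
$$

therefore lies in $[0,KW]$. Its length is $(g_i-1-\beta W)^+/\beta$.

Let $t\in\mathcal T_i$. The event that the node harvests nothing in $(t,(i+1)W]$ has probability at least $e^{1-g_i}$. Given this event, the node transmits in window $i$ with probability at least $1-1/e>1/2$. By causality, the same is true given that it harvests nothing in $(t,KW]$. Under the latter condition, it makes at most $B$ transmissions in $(t,KW]$. Hence $t$ belongs to at most $2B$ of the intervals $\mathcal T_i$. Integrating over $t$ gives

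$$
\sum_{i<K}(g_i-1-\beta W)^+\le2B\beta KW.
$$

Next, $\min\{g_i,1\}\le2(1-e^{-g_i})$, and the expected number of transmissions up to time $KW$ is at most $\beta KW$. So $\sum_{i<K}\min\{g_i,1\}\le2\beta KW$. Since

$$
g_i\le\min\{g_i,1\}+\beta W+(g_i-1-\beta W)^+,
$$

the claim (8) follows.

We may assume that $\ln n/(Bw)$ exceeds a large constant. Put

$$
W=\frac{\ln n}{2400\,\beta Bw},\qquad L=\lceil\sqrt n\rceil,\qquad R=2L,
$$

so that $pW\ge1$. Around a node $v$, choose $L$ spheres with radii in $[1,R]$ and at most $6w$ nodes each, using (1). Define the weight of a sphere in window $i$ as the sum of $g_i$ over its nodes. A sphere of weight $g$ is silent with probability $e^{-g}$.

By (8), the average weight over these spheres and the first $K$ windows is at most $(\ln n)/80$. In at least nine tenths of the windows, the average over the spheres is therefore at most $(\ln n)/8$. In such a window, at least $L/2$ spheres have weight at most $(\ln n)/4$. Some sphere is then silent, except with probability at most $\exp(-n^{1/4}/2)$.

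A silent sphere keeps every new version from $v$, unless the aggregator delivers within distance $R$ of $v$. Averaged over $v$ and $\omega$, that exception has probability at most $(3Rw/n)(B+(\beta+q)W)=o(1)$. The policy is thus $(W,0,1/8)$-limited. Proposition 1 gives $\Delta^\pi\ge pW/8-1/4$, as required. ∎

## Appendix G: Proof of Theorem 3

To prove uniformity, it suffices to treat sequences $B=B(n)$ along which $\theta$ converges to some $\theta_*\in[0,\infty]$. Fix a small $\epsilon>0$, which is sent to zero at the end.

**Lower bound.** If $\theta_*=0$, we use only the sensor's constraint. In a window of length $W$, the sensor sends at most $B+\mathrm{Poisson}(\beta W)$ versions. Proposition 1, with $y=\lceil(1+\epsilon)\beta W\rceil$, $W\to\infty$, and then $\epsilon\to0$, gives $\Delta^*\ge\Phi(\beta/p)$. This matches (3), since $\rho(\theta)\to\beta$.

If $\theta_*>0$, then $B=O(\ln n)$. Apply Proposition 2 with

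$$
k=1,\quad H=\lceil\ln n\rceil,\quad L=\lceil n^{1-\epsilon}\rceil,\quad R=HL,\quad \nu=(R+1)/n.
$$

We will choose $\tau=\Theta(\ln n)$ and $j$ so that $P[\mathrm{Poisson}(\beta\tau)\le j]\ge n^{-1+2\epsilon-o(1)}$. Then $\delta\to0$ and $W\to\infty$.

*Case $\theta_*=\infty$.* Take $j=0$ and $\beta\tau=(1-2\epsilon)\ln n$. Proposition 1 and (2) give

$$
\Delta^*\ge(1-2\epsilon-o(1))\frac{p\theta}{2\beta}.
$$

This suffices, since $\Phi(\rho(\theta)/p)\sim p\theta/(2\beta)$.

*Case $0<\theta_*<\infty$.* Put

$$
\vartheta=(1-2\epsilon)\theta_*,\qquad \tau=\frac B{\rho(\vartheta)-\beta e^{-\vartheta}},\qquad j=\lfloor\beta\tau e^{-\vartheta}\rfloor.
$$

The denominator is positive because $e^\vartheta-1>\vartheta$. Stirling's formula gives

$$
-\ln P[\mathrm{Poisson}(\beta\tau)=j]=\beta\tau(1-e^{-\vartheta}-\vartheta e^{-\vartheta})+O(\ln\tau)=\vartheta B+O(\ln\ln n),
$$

as required. Moreover, $(y+1)/W\le\rho(\vartheta)+1/W$. Hence $\liminf\Delta^*\ge\Phi(\rho(\vartheta)/p)$, and continuity completes this case.

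**Upper bound.** Let $G$ be any strongly connected graph, and assume first that $\theta_*>0$. If $\theta_*=\infty$, put $\vartheta=(1+\epsilon)\theta$ and $U=1$. Otherwise, put $\vartheta=(1+\epsilon)\theta_*$ and fix a large integer $U$. Define

$$
F=\frac U{\rho(\vartheta)},\qquad \mu=\max\Big\{1,\frac{(1+\epsilon)p}{\rho(\vartheta)}\Big\}.
$$

Launch a wave at the start of each frame of length $F$. Launch another when the $\lceil i\mu\rceil$-th version of the frame is created, for $1\le i<U$. In each wave, the sensor and every node transmit once if they have energy, in order of distance from the node that receives the update. This policy is uncoordinated.

Call a frame good if it is ready, in the sense of Lemma 1, for all $n+1$ batteries. Every wave of a good frame reaches all nodes. Given the history up to $J=O(\ln n)$ frames earlier, a frame is bad with probability at most

$$
\zeta=2(n+1)e^{-\vartheta(B-2U+2)}=n^{-\epsilon+o(1)}.
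$$

Let $\xi$ be the number of consecutive bad frames ending with the current one. Looking at every $J$-th frame shows that $\limsup E[\xi]\le J\zeta/(1-\zeta)$ as time tends to infinity. In a bad frame, the age is at most the number of versions created in the last $\xi+1\le2\xi$ frames. Since $\xi$ is independent of the source, bad frames add only $O(pFJ\zeta)=o(1)$ to the average age. We may therefore compute the age as if every wave succeeded.

If $\theta_*=\infty$, that age is $pF/2=(1+\epsilon+o(1))p\theta/(2\beta)$, as required.

If $\theta_*<\infty$, use (4) on one frame, with $M$ the number of versions created in it. Put $a=\lfloor\mu\rfloor$. Each difference $\lceil i\mu\rceil-\lceil(i-1)\mu\rceil$ equals $a$ or $a+1$. When $M\le\lceil U\mu\rceil$, the equality case of (5) gives

$$
\Sigma\le a\lceil U\mu\rceil-U\binom{a+1}2\le U\mu\,\Phi(1/\mu)+\mu.
$$

Otherwise, $M>(1+\epsilon)pF$ and $\Sigma\le M^2$. By the Poisson tail bound, the contribution of this event vanishes as $U\to\infty$. Divide by $pF$, and recall that $\Phi(1)=0$. Letting $n\to\infty$ and then $U\to\infty$, we obtain

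$$
\limsup\Delta^*_{\rm unc}\le(1+\epsilon)\,\Phi\Big(\frac{\rho(\vartheta)}{(1+\epsilon)p}\Big).
$$

The right-hand side tends to $\Phi(\rho(\theta_*)/p)$ as $\epsilon\to0$.

Finally, let $\theta_*=0$. For any fixed $\theta_0>0$, use only $\lfloor(\ln n)/\theta_0\rfloor$ units of each battery. The preceding case gives $\limsup\Delta^*_{\rm unc}\le\Phi(\rho(\theta_0)/p)$. Letting $\theta_0\to0$ completes the proof. ∎
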